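# SHARP EXPONENTS IN UNIFORM INEQUALITIES FOR COUNTING PROCESSES, WITH APPLICATION TO MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

Let $N$ be a counting process with compensator $A$, considered on an event where $A$ is bounded. Van de Geer (1995) proved an exponential inequality, with unspecified constants, for $\int g\,d(N-A)$, uniformly over integrands that are bounded below, lie in a Hellinger ball and satisfy a bracketing entropy condition. We find the optimal exponent. It is the worst-case large deviation rate of a single integrand, and uniformity costs only an additive term proportional to the entropy integral. In her range of deviations, and for a fixed lower bound on the integrands, the order of this term is optimal too. For maximum likelihood, if her local entropy integrals are at most $\tau r^2$ at radii $r\ge b$, a Hellinger error of at least $b$ has probability at most $2\exp[-(1-O(\tau^{2/5}))b^2]$. Neither the coefficient $1$ nor the power $2/5$ can be improved in general.

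*Key words and phrases.* Bracketing, counting process, Hellinger distance, large deviations, maximum likelihood, optimal constant.

## 1. Introduction

Bracketing inequalities for empirical processes [Ossiander (1987)] were carried over to counting processes by van de Geer (1995). Her Theorem 3.1 concerns predictable integrands $g\ge -L$ in a Hellinger ball of radius $b$, on an event where the compensator is bounded. Suppose that $\varepsilon\le1$ and that the entropy integral is at most $\varepsilon b^2/C_1$. Then the probability that $|\int g\,d(N-A)|\ge\varepsilon b^2$ for some $g$ is at most $C_3\exp(-\varepsilon^2b^2/C_4)$.

Later work extended this inequality in several ways.

- More general martingales are treated by Nishiyama (2000), van de Geer (2000) and van Handel (2011). The last of these gives explicit constants and a maximum over time.
- Wang, Lin and Su (2019) use generic chaining, and Block, Dagan and Rakhlin (2021) use sequential majorizing measures.
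- Reynaud-Bouret (2006) centers the supremum at its own compensator, with a variance term in which the supremum stands inside the integral.

In each case the exponent can be smaller than that of a single martingale by at least a constant factor. For bounded nonrandom functions of independent observations or of a Poisson process, much more precise concentration inequalities exist [Bousquet (2002), Reynaud-Bouret (2003); see also Massart (2007)]. Their proofs rely on independence.

We show that no factor need be lost for counting processes either. In van de Geer's setting, with $\phi$ a version of her entropy integral, the probability above is at most
$$2\exp\big[-b^2I_L(-\varepsilon)+5e^L\varepsilon\phi\big],$$
where $I_L$ is an explicit Poisson rate function. A single integrand attains the first term. For fixed $L$, a finite class attains the order of the second. In particular, the infimum of the admissible constants $C_4$ is $1/I_L(-1)$. We also find the optimal rate for each tail separately and for $\varepsilon>1$, with a restriction on the radius for large upper deviations.

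For maximum likelihood, the inequalities of van de Geer (1995) and Wong and Shen (1995) bound the probability of a Hellinger error $b$ by a multiple of $\exp(-cb^2)$, with $c$ unspecified or small. Recent work such as Kaji (2026) weakens the assumptions needed for the rate. We show that the optimal $c$ tends to $1$ as the local entropy integral becomes small relative to $b^2$, and we determine the order of the correction. Under a global entropy condition with critical radius $b_*$, the error exceeds $7b_*+\sqrt x$ with probability at most $e^{-x}$. To our knowledge, these two results are new even for independent observations.

Section 2 gives the underlying inequality for exponential martingales. The main theorem is in Section 3, and maximum likelihood is treated in Section 4. Section 5 contains the lower bounds and an example with censoring. Discrete time is the subject of Section 6, and Section 7 notes some limitations. Lemma 2.2 and Theorem 3.1 are proved in the Appendix.

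## 2. Inequalities for exponential martingales

We work on a filtered probability space satisfying the usual conditions. Let $N$ be a nonexplosive marked point process with points $(T_i,X_i)$ and marks in a standard Borel space $E$. Let $A$ be its compensator, chosen so that $A(\{t\}\times E)\le1$ [see Jacod and Shiryaev (2003)]. A counting process is the case where $E$ has one element. Continuity of $A$ is not assumed.

We write $\int_0^t$ for integration over $(0,t]\times E$, and $A_t=\int_0^t dA$. Fix $0<T\le\infty$, a constant $0<\sigma_T<\infty$ and an event
$$B\subset\{A_T\le\sigma_T^2\}.$$
On $B$, there are almost surely finitely many points up to time $T$. Probabilities of nonmeasurable sets are outer probabilities. For real $z$ and nonnegative $f$, define
$$\|z\|^2=\frac12\int_0^Tz^2\,dA,\qquad \Lambda_t(f)=\prod_{T_i\le t}f(T_i,X_i)\,\exp\Big[-\int_0^t(f-1)\,dA\Big].$$

The first lemma is standard.

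**LEMMA 2.1.** *Let $S$ be a finite convex combination of processes $\Lambda(v)$, with each $v$ predictable and nonnegative. Then for all real $x$,*
$$\mathbb P\Big(\Big\{\sup_{t\le T}S_t\ge e^x\Big\}\cap B\Big)\le e^{-x}.$$

PROOF. For bounded $v$, put $Y=\int(v-1)\,dN$ and $W=\int(v-1)\,dA$. Then $\Lambda=\Lambda(v)$ satisfies
$$\Lambda_t=1+\int_0^t\Lambda_{s-}e^{-\Delta W_s}\,d(Y-W)_s+\sum_{s\le t}\Lambda_{s-}\big[(1+\Delta W_s)e^{-\Delta W_s}-1\big].$$
The integral is a local martingale and the summands are nonpositive. So $\Lambda$ is a nonnegative supermartingale, and Ville's maximal inequality applies to $S$.

For general $v$, we have $\Lambda_t(v\wedge n)\to\Lambda_t(v)$ on $B$ for every $t\le T$. Fatou's lemma gives $\mathbb P(\{\sup_t S_t>c\}\cap B)\le1/c$. Let $c\uparrow e^x$. □

The next lemma makes this bound uniform over a class while keeping the coefficient $1$ in front of $x$. A *random class* $\mathscr F$ assigns to each $\omega\in B$ a set $\mathscr F(\omega)$, possibly empty, of measurable real functions on $(0,T]\times E$.

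**LEMMA 2.2.** *Let $\mathscr F$ be a random class of nonnegative functions. Let $\eta>0$ and $\rho\ge0$, and let $H:[\eta,\infty)\to[0,\infty)$ be nonincreasing and right-continuous. Suppose that for each $\delta\ge\eta$ there is a set $U_\delta$ of at most $e^{H(\delta)}$ nonnegative predictable functions with the following property: for every $\omega\in B$ and $f\in\mathscr F(\omega)$, some $u\in U_\delta$ satisfies, at $\omega$,*
$$f\le u,\qquad\|\sqrt u-\sqrt f\|\le\delta,$$
*and, if $\delta=\eta$, also $\int_0^T(u-f)\,dA\le\rho$. Put*
$$R=\rho+16\int_0^\infty\big(\sqrt{H(\delta\vee\eta)}-\delta\big)_+\,d\delta .$$
*Then for all real $x$,*
$$\mathbb P\big(\{\log\Lambda_t(f)\ge x\text{ for some }t\le T,\ f\in\mathscr F\}\cap B\big)\le e^{-x+R}.\tag{2.1}$$

The proof, in the Appendix, writes an upper bracket of $f$ as a geometric mean of functions of increasing complexity. The whole class is then dominated by one mixture, to which Lemma 2.1 applies.

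Several ingredients have antecedents. Running minima of upper brackets appear in van de Geer's proof, and upper brackets at a single scale appear in Zhang (2006). Expressing a chain as a convex combination is an idea from Talagrand (2014). Our increasing sequence of exponents is modeled on the random energy hierarchy of Derrida (1985) and on the bound of Guerra (2003). Entropy bounds for the maximal likelihood ratio in discrete time are due, among others, to Cesa-Bianchi and Lugosi (2001), who use a uniform metric on log densities, and to Jia, Polyanskiy and Rakhlin (2025), who treat finite alphabets up to logarithmic factors.

## 3. The optimal exponent in the uniform inequality

**DEFINITION 3.1.** Let $\mathscr Z$ be a random class. A nonincreasing right-continuous function $H:(0,\infty)\to[0,\infty]$ is an *upper entropy* of $\mathscr Z$ if the following holds whenever $H(\delta)<\infty$. There is a set of at most $e^{H(\delta)}$ predictable functions such that, for every $\omega\in B$ and $z\in\mathscr Z(\omega)$, one of them, say $u$, satisfies $z\le u$ and $\|u-z\|\le\delta$ at $\omega$. A *lower entropy* of $\mathscr Z$ is an upper entropy of $-\mathscr Z$. The *entropy integral* of $H$ is
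$$\phi(b)=\inf_{0<\eta\le b}\Big\{\sigma_T\eta+\int_0^b\sqrt{H(\delta\vee\eta)}\,d\delta\Big\}.\tag{3.1}$$

Using $2\eta$ in the infimum gives the more familiar form
$$\phi(b)\le2\sigma_T\eta+2\int_\eta^b\sqrt{H(\delta)}\,d\delta,\qquad0<\eta\le b/2.\tag{3.2}$$

Let $\mathscr G$ be a class of predictable functions with $g\ge-L$, where $L>0$. Write
$$M_t(g)=\int_0^tg\,d(N-A),\qquad d_T(g,\tilde g)=\|e^g-e^{\tilde g}\|,$$
and consider the random class
$$\mathscr Z_b=\{e^g:g\in\mathscr G,\ d_T(g,0)\le b\}.$$

REMARK 3.1. The entropy $H(\delta,b,B)$ of van de Geer (1995, Definition 3.1), replaced by its running infimum in $\delta$, is both an upper and a lower entropy of $\mathscr Z_b$. She requires in addition that the bracket assigned to $g$ be nonrandom. We do not use this.

To define the rate function, put $\psi(y)=e^y-1-y$ and $q=1-e^{-L}$, and set
$$\Gamma(\lambda)=\frac{2\psi(-\lambda L)}{q^2},\qquad I_L(\varepsilon)=\sup_{\lambda\le2}\{\lambda\varepsilon-\Gamma(\lambda)\},\qquad\varepsilon\in\mathbb R .$$
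With $w=\varepsilon q^2/(2L)$ and $\varepsilon_c=\Gamma'(2)=2L\coth(L/2)$, this is
$$I_L(\varepsilon)=\begin{cases}2q^{-2}\,[(1-w)\log(1-w)+w],&\varepsilon\le\varepsilon_c,\\ I_L(\varepsilon_c)+2(\varepsilon-\varepsilon_c),&\varepsilon>\varepsilon_c.\end{cases}\tag{3.3}$$
Positive $\varepsilon$ will refer to the upper tail and negative $\varepsilon$ to the lower tail.

**THEOREM 3.1.** *Let $\mathscr G$ be a class of predictable functions with $g\ge-L$, and let $B\subset\{A_T\le\sigma_T^2\}$. Let $b>0$ and $\varepsilon\ne0$. If $\varepsilon>2$, assume that $b\le\sigma_T$. Let $\phi$ be the entropy integral of an upper entropy of $\mathscr Z_b$ if $\varepsilon>0$, and of a lower entropy if $\varepsilon<0$. Then*
$$\begin{aligned}&\mathbb P\big(\{M_t(g)/\varepsilon\ge b^2\text{ and }d_T(g,0)\le b\text{ for some }t\le T,\ g\in\mathscr G\}\cap B\big)\\&\qquad\le\exp\big[-b^2I_L(\varepsilon)+5e^L(|\varepsilon|\vee|\varepsilon|^{3/2})\,\phi(b)\big].\end{aligned}\tag{3.4}$$

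The proof is deferred to the Appendix. Proposition 5.1 shows that $I_L(\varepsilon)$ cannot be increased for any $\varepsilon$. It also shows that the second term has the right order when $|\varepsilon|\le1$ and $L$ is fixed. Under van de Geer's entropy condition, the theorem takes the following form.

**COROLLARY 3.2.** *Let $H$ be both an upper and a lower entropy of $\mathscr Z_b$. Suppose that $0<\varepsilon\le1$ and that, for some $C_1,C_2>0$,*
$$\int_{\varepsilon b^2/(C_2\sigma_T)\wedge b/8}^b\sqrt{H(\delta)}\,d\delta\le\frac{\varepsilon b^2}{C_1}.$$
*Then*
$$\begin{aligned}&\mathbb P\big(\{|M_t(g)|\ge\varepsilon b^2\text{ and }d_T(g,0)\le b\text{ for some }t\le T,\ g\in\mathscr G\}\cap B\big)\\&\qquad\le2\exp\big[-\varepsilon^2b^2\{I_L(-1)-10e^L(C_1^{-1}+C_2^{-1})\}\big].\end{aligned}$$
*The infimum of the constants $C_4$ for which Theorem 3.1 of van de Geer (1995) holds with some $C_1,C_2,C_3$ is $1/I_L(-1)$.*

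PROOF. By (3.2), $\phi(b)\le2\varepsilon b^2(C_1^{-1}+C_2^{-1})$. Since $\Gamma(\lambda)\le\Gamma(-\lambda)$ for $\lambda\ge0$, we have $I_L(\varepsilon)\ge I_L(-\varepsilon)$. Since $[(1+y)\log(1+y)-y]/y^2$ decreases in $y>0$, we also have $I_L(-\varepsilon)\ge\varepsilon^2I_L(-1)$. Now apply (3.4) to $\varepsilon$ and $-\varepsilon$.

Conversely, a class with one element satisfies her hypotheses with $\varepsilon=1$ for all large $b$. So Proposition 5.1(a) excludes every $C_4<1/I_L(-1)$. □

Both Theorem 3.1 and the results of Section 4 rest on the following version of Lemma 2.2.

**LEMMA 3.3.** *Let $\mathscr Z$ be a random class with values in a closed interval $D$, and let $b,\kappa>0$. Let $\Psi:D\to[0,\infty)$ be monotone, with $\sqrt\Psi$ being $\kappa$-Lipschitz. Assume that on $B$*
$$\int_0^T|\Psi(u)-\Psi(z)|\,dA\le16\kappa\sigma_T\|u-z\|\tag{3.5}$$
*for all $z\in\mathscr Z$ and all $D$-valued $u$ with $\|u-z\|\le b$. Let $\phi$ be the entropy integral of an upper entropy $H$ of $\mathscr Z$ if $\Psi$ is nondecreasing, and of a lower entropy otherwise. Then for all real $x$,*
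$$\mathbb P\big(\{\log\Lambda_t(\Psi(z))\ge x\text{ for some }t\le T,\ z\in\mathscr Z\}\cap B\big)\le\exp\Big[-x+16\kappa\phi(b)+\frac{8\phi(b)^2}{b^2}\Big].$$
*Condition (3.5) holds if $\Psi$ is $11\kappa$-Lipschitz.*

PROOF. We may assume $\phi(b)<\infty$. Fix $\eta\le b$ for which the expression in braces in (3.1) is finite, and call that expression $\phi_\eta$. Project the brackets onto $D$. This preserves their order relative to $z$ and does not increase their distance from $z$.

The images of the brackets under $\Psi$ satisfy the hypotheses of Lemma 2.2 for $\mathscr F=\Psi(\mathscr Z)$. The entropy is $H(\cdot/\kappa)$, the finest scale is $\kappa\eta$, and $\rho=16\kappa\sigma_T\eta$. Splitting the integral in $R$ at $\kappa b$ gives
$$R\le16\kappa\phi_\eta+16\int_0^\infty\big(\sqrt{H(b)}-\delta\big)_+\,d\delta=16\kappa\phi_\eta+8H(b).$$
Since $H(b)\le\phi_\eta^2/b^2$, the bound follows on taking the infimum over $\eta$. The last assertion follows from $\int_0^T|u-z|\,dA\le\sqrt2\,\sigma_T\|u-z\|$. □

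## 4. The optimal exponent for maximum likelihood

Suppose that $dA=a_0\,d\mu$, where $a_0$ is predictable and $\mu$ is a possibly random measure. Let $\mathscr A$ be a class of intensities containing $a_0$. The log-likelihood ratio and the Hellinger process are
$$L_T(a,a_0)=\int_0^T\log\frac a{a_0}\,dN-\int_0^T(a-a_0)\,d\mu,\qquad h_T^2(a,a_0)=\frac12\int_0^T(\sqrt a-\sqrt{a_0})^2\,d\mu .$$
Intensities with $\int_0^Ta\,d\mu=\infty$ have zero likelihood on $B$ and are disregarded. Let $\hat a\in\mathscr A$ be any estimator with $L_T(\hat a,a_0)\ge0$, for instance a maximum likelihood estimator. Put
$$z_a=\sqrt{a/a_0},\qquad\bar z_a=\sqrt{(1+z_a^2)/2},$$
with $z_a=1$ where $a_0=0$. Since $\|z_a-z_{\tilde a}\|\le h_T(a,\tilde a)$, Hellinger brackets for $a$ give brackets for $z_a$.

Van de Geer imposes her entropy condition on $\bar z_a$, and she also replaces $a$ by $(a+a_0)/2$ in the likelihood. The second step loses a constant factor in the exponent. We instead truncate the likelihood ratio from below, as Wong and Shen (1995) do, and then optimize the truncation level.

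**LEMMA 4.1.** *For $0<s\le1/2$, we have on $B$*
$$\log\Lambda_T(z_a\vee s)\ge\tfrac12L_T(a,a_0)+(1-2s)h_T^2(a,a_0).$$

PROOF. Expanding the square in $h_T^2$ gives $\log\Lambda_T(z_a)=\frac12L_T(a,a_0)+h_T^2(a,a_0)$. Replacing $z_a$ by $z_a\vee s$ lowers $\log\Lambda_T$ by at most $\int_0^T(s-z_a)_+\,dA$. Finally, $(s-z)_+\le s(1-z)^2$ for $z\ge0$, and $\int_0^T(1-z_a)^2\,dA\le2h_T^2(a,a_0)$. □

Consider the random shells $\mathscr A_r=\{a\in\mathscr A:r\le h_T(a,a_0)<2r\}$. We measure their size in one of two ways.

CASE (i). $\phi_r$ is the entropy integral of an upper entropy of $\{\bar z_a:a\in\mathscr A_r\}$, and $\gamma=2/5$.

CASE (ii). $\phi_r$ is the entropy integral of an upper entropy of $\{z_a:a\in\mathscr A_r\}$, and $\gamma=2/3$.

**THEOREM 4.2.** *Let $B\subset\{A_T\le\sigma_T^2\}$ and $b,\tau>0$. In either case, suppose that*
$$\phi_r(r)\le\tau r^2\qquad\text{for }r=b,2b,4b,\dots.\tag{4.1}$$
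*Then*
$$\mathbb P\big(h_T(\hat a,a_0)\ge b\big)\le2\exp\big[-(1-10\tau^\gamma)b^2\big]+\mathbb P(B^c).\tag{4.2}$$

PROOF. Put $y=(1-10\tau^\gamma)b^2$. We may assume $y\ge\log2$, so that $\tau^\gamma<1/10$. Let $0<s\le1/2$.

In Case (ii), take $\Psi(z)=z\vee s$ on $[0,\infty)$ and $\kappa=1/(2\sqrt s)$. In Case (i), take $\Psi(z)=\sqrt{2z^2-1}\vee s$ on $[2^{-1/2},\infty)$ and $\kappa=s^{-3/2}$. In the latter case, wherever $\Psi>s$,
$$\Psi'=\sqrt{2(1+\Psi^{-2})}\le2/s.$$
So in both cases $\sqrt\Psi$ is $\kappa$-Lipschitz, $\Psi$ is $11\kappa$-Lipschitz, and $\Psi$ maps the class onto $\{z_a\vee s:a\in\mathscr A_r\}$. Lemmas 4.1 and 3.3 give
$$\mathbb P(\{\hat a\in\mathscr A_r\}\cap B)\le\exp\big[-r^2(1-2s-16\kappa\tau-8\tau^2)\big].$$

In Case (i), choose $s=3\tau^{2/5}$, which gives $2s+16\kappa\tau\le9.1\tau^\gamma$. In Case (ii), choose $s=\frac32\tau^{2/3}$, which gives $2s+16\kappa\tau\le9.6\tau^\gamma$. In both cases $s\le1/2$ and $8\tau^2\le0.08\tau^\gamma$. Summing over $r=2^ib$ yields $\sum_{i\ge0}\exp(-4^iy)\le2e^{-y}$. □

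REMARK 4.1. The hypotheses of Theorem 4.3 of van de Geer (1995) imply (4.1) in Case (i) for all $b\ge b_*$, with $\tau=4/C_1+8/C_2$. Indeed, $\|\bar z_a-1\|\le2r$ on $\mathscr A_r$, so her entropy at radius $2r$ applies. Her integral at that radius starts at $\eta=4r^2/(C_2\sigma_T)\wedge r/4$, and by her monotonicity assumption it is at most $2r^2/C_1$. The claim now follows from (3.2). Her constant $C_3$ can therefore be taken arbitrarily close to $1$.

When the entropy condition is global, the entropy and the deviation separate completely.

**THEOREM 4.3.** *Let $B\subset\{A_T\le\sigma_T^2\}$, and let $\phi$ be the entropy integral of an upper entropy of $\{z_a:a\in\mathscr A\}$. If $b_*>0$ and $\phi(b_*)\le b_*^2$, then for all $x\ge0$,*
$$\mathbb P\big(h_T(\hat a,a_0)\ge7b_*+\sqrt x\big)\le e^{-x}+\mathbb P(B^c).\tag{4.3}$$

PROOF. Put $b=7b_*+\sqrt x$ and $s=b_*/b\le1/7$. Apply Lemma 3.3 at radius $b_*$ to the whole class, with $\Psi(z)=z\vee s$ and $\kappa=1/(2\sqrt s)$. By Lemma 4.1, the logarithm of $\mathbb P(\{h_T(\hat a,a_0)\ge b\}\cap B)$ is at most
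$$-(1-2s)b^2+\frac{8b_*^2}{\sqrt s}+8b_*^2=-b^2+bb_*(2+8\sqrt s+8s)\le-b(b-7b_*)\le-x.\qquad\square$$

## 5. Examples: extremal classes and censored observations

In the next two propositions, $N$ is a Poisson process and $B=\Omega$. All classes are finite, and all brackets are two-sided and nonrandom. The lower bounds therefore owe nothing to the extra freedom in Definition 3.1.

We use one observation in both proofs. If a class has at most $e^k$ elements and lies in a single bracket of width $\Delta$, then letting $\eta\downarrow0$ in (3.1) shows that we can take
$$\phi(b)\le\Delta\sqrt k.\tag{5.1}$$

**PROPOSITION 5.1.** *Fix $L>0$, and let $P_b$ denote the probability in (3.4).*

(a) *Let $\varepsilon\neq0$. For all large $b$ there is a class with one element, with $\phi(b)=0$ and $b\le\sigma_T$, such that $b^{-2}\log P_b\to-I_L(\varepsilon)$ as $b\to\infty$.*

(b) *Let $0<\tau\le|\varepsilon|\le1$. For all large $b$ there is a finite class with $\phi(b)\le\tau b^2$ such that*
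$$\liminf_{b\to\infty}b^{-2}\log P_b\ge-I_L(\varepsilon)+\frac{q^2}{48L^2}\,|\varepsilon|\tau .$$

PROOF. Let $N$ have unit rate, take $\sigma_T^2=T$, and put $m=2b^2/q^2$. For $\varepsilon\le\varepsilon_c$, we have $\varepsilon b^2=Lmw$ and $1-w\ge e^{-2L}$. By Stirling's formula and (3.3),
$$\log\mathbb P(N_m=n)=-b^2I_L(\varepsilon)+O(\log b)\qquad\text{if }n=m(1-w)+O(1).\tag{5.2}$$

(a) The upper bound is (3.4). If $\varepsilon\le\varepsilon_c$, take $T=m$ and $g\equiv-L$. Then $d_T(g,0)=b$ and $M_T(g)=-L(N_m-m)$, so (5.2) gives the lower bound.

If $\varepsilon>\varepsilon_c$, put $y=(\varepsilon-\varepsilon_c)b^2+1$. Let $g=-L$ on an interval of length $m-q^{-2}$, followed by $g=y$ on an interval of length $e^{-2y}$. Then $d_T(g,0)\le b$. As in (5.2), the first interval contributes at least $\varepsilon_cb^2$ to $M_T(g)$ with probability at least $\exp[-b^2I_L(\varepsilon_c)-O(\log b)]$. Independently, the second interval contains exactly one point with probability $\exp[-2y-o(1)]$, and it then contributes at least $y-1$. Multiplying the two probabilities proves the claim.

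(b) Take $T=m$, and divide $(0,m]$ into $k=\lceil4m\rceil$ equal cells. Put $s=\tau q^2/4\le L$. Let $\mathscr G$ consist of the $2^k$ functions that equal either $-L$ or $-L+s$ on each cell. All of them have $d_T(g,0)\le b$, and they lie in one bracket of width at most $s\sqrt{m/2}$. By (5.1), $\phi(b)\le2sm=\tau b^2$ once $m\ge1$.

Suppose that $m/3\le N_m\le2m$. The occupied cells have total length at most $N_m/4$. Choosing the value $-L+s$ exactly on the occupied cells gives
$$M_T(g)\ge-L(N_m-m)+sm/4.$$
Choosing it exactly on the empty cells gives
$$M_T(g)\le-L(N_m-m)-sm/4.$$
Now $sm/4=\tau b^2/8$. So the event in (3.4) occurs if, in addition, $-L(N_m-m)/\varepsilon'\ge b^2$, where $\varepsilon'=\varepsilon-\operatorname{sign}(\varepsilon)\tau/8$.

The value $w'$ corresponding to $\varepsilon'$ satisfies $|w'|\le1/2$. Hence, for large $b$, an integer within distance $1$ of $m(1-w')$ meets both requirements on $N_m$. By (5.2), $\liminf b^{-2}\log P_b\ge-I_L(\varepsilon')$. Finally, for $|\varepsilon|\le1$,
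$$|I_L'(\varepsilon)|=\frac{|\log(1-w)|}L\ge\frac{|\varepsilon|q^2}{3L^2}.$$
Since $|\varepsilon'|\ge|\varepsilon|/2$, it follows that $I_L(\varepsilon)-I_L(\varepsilon')\ge|\varepsilon|\tau q^2/(48L^2)$. □

**PROPOSITION 5.2.** *Let $j\ge1$ be an integer and let $b^2\ge7j$. Put $\tau=\frac14(8j/b^2)^{5/2}$ in Case (i), and $\tau=16(j/b^2)^{3/2}$ in Case (ii). There is a model with $1+\binom{8j}j$ elements that satisfies (4.1) and whose maximum likelihood estimator obeys*
$$\mathbb P\big(h_T(\hat a,a_0)\ge b\big)\ge\exp\big[-b^2+j/2\big]\ge\exp\big[-(1-\tau^\gamma/13)\,b^2\big].$$

PROOF. By continuity, there is an $\ell\ge8j$ such that, with $s=8j/\ell$,
$$b^2=\ell-j+j\log s-\tfrac12 .$$
In particular $\ell\ge b^2$. Put $v=\ell+2j\log s-js-1$. This is positive, because $2j\log(1/s)\le2j/s=\ell/4$, while $js$ and $1$ are each at most $\ell/8$.

Let $\mu$ be Lebesgue measure, $T=\ell+1$ and $a_0=1_{(0,\ell]}$. Divide $(0,\ell]$ into $8j$ cells of length $1/s$. For each set $J$ of $j$ cells, let $a_J$ equal $s^2$ on the cells in $J$, zero on the other cells, and $v$ on $(\ell,T]$. The model consists of $a_0$ and all the $a_J$. For every $J$,
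$$h_T^2(a_J,a_0)=\tfrac12(\ell-2j+js+v)=b^2 .$$

Suppose that each cell in $J$ contains exactly one point and the other cells are empty. Then $L_T(a_J,a_0)=1$, so $\hat a\ne a_0$. The probability that this happens for some $J$ is
$$\binom{8j}js^{-j}e^{-\ell}\ge8^j\exp\big[-b^2-j-\tfrac12\big]\ge\exp\big[-b^2+j/2\big].$$

Among the shells in (4.1), only $\mathscr A_b$ is nonempty, and it has at most $e^{8j}$ elements. The functions $\bar z_{a_J}$ lie in one bracket of width at most $s^2\sqrt\ell/4$. The functions $z_{a_J}$ lie in one bracket of width $s\sqrt{\ell/2}$. So (5.1) and $\ell\ge b^2$ give (4.1) with the stated values of $\tau$. In both cases $\tau^\gamma b^2\le6.5j$, which gives the second inequality. □

Letting $j\to\infty$ with $j/b^2$ fixed shows that, for every small $\tau$, the best coefficient of $-b^2$ in (4.2) lies between $1-10\tau^\gamma$ and $1-\tau^\gamma/13$. Taking $j=1$ gives a model with nine elements, for which $b_*=\sqrt{\log9}$ is admissible in Theorem 4.3. Letting $b\to\infty$ then shows that $\sqrt x$ in (4.3) cannot be replaced by $c\sqrt x$ with $c<1$, whatever constant replaces $7$.

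**Censored observations.** Consider the multiplicative intensity model $a=\beta Y$ on $(0,1]$, where $Y_t\le n$ is the number of individuals at risk just before time $t$. Suppose that the hazard $\beta$ is increasing, with values in $[0,1]$. We may take $B=\Omega$ and $\sigma_T^2=n$.

Increasing functions from $[0,1]$ to $[0,1]$ have bracketing entropy at most $C/\delta$ in $L_2$ of Lebesgue measure [van der Vaart and Wellner (1996), Theorem 2.7.5]. Applied to $\sqrt\beta$, this gives $H(\delta)=C\sqrt n/\delta$, and hence $\phi(b)\le2\sqrt{Cb}\,n^{1/4}$. By Theorem 4.3, there is a universal $C'$ such that, for all $n$ and all $x\ge0$,
$$\mathbb P\Big(n^{-1/2}h_T(\hat a,a_0)\ge C'n^{-1/3}+\sqrt{x/n}\Big)\le e^{-x}.$$

## 6. Observations in discrete time

Let $X_1,\dots,X_n$ take values in $E$. Suppose that, given the past, $X_t$ has density $f_{\theta_0t}$ with respect to a $\sigma$-finite measure $\nu$, where $\theta_0\in\Theta$. Put
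$$h_n^2(\theta,\theta_0)=\frac12\sum_{t=1}^n\int\big(\sqrt{f_{\theta t}}-\sqrt{f_{\theta_0t}}\big)^2\,d\nu .$$

**THEOREM 6.1.** *Theorems 4.2 and 4.3 hold for the maximum likelihood estimator of $\theta_0$, with $\mathscr A=\{f_\theta:\theta\in\Theta\}$, $h_T=h_n$ and $\sigma_T^2=n$.*

PROOF. The point process with points $(t,X_t)$ has compensator $A(\{t\}\times dx)=f_{\theta_0t}(x)\,\nu(dx)$, so $A_n=n$. Let $\mu$ be the product of counting measure and $\nu$. Then $\int(f_\theta-f_{\theta_0})\,d\mu=0$, so $L_T$ is the usual log-likelihood ratio. □

For example, let the observations be i.i.d. with density $p_0$ in the model, and write $h^2(p,p_0)=\frac12\int(\sqrt p-\sqrt{p_0})^2\,d\nu$. Let $H$ be a nonincreasing right-continuous bound for the bracketing entropy of the model in the metric $h$. If $\delta_n>0$ and $\int_0^{\delta_n}\sqrt{H(\delta)}\,d\delta\le\sqrt n\,\delta_n^2$, then
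$$\mathbb P\big(h(\hat p,p_0)\ge7\delta_n+\sqrt{x/n}\big)\le e^{-x},\qquad x\ge0 .$$

## 7. Concluding remarks

Our optimality statements concern the worst case under the stated hypotheses. An individual class may have a better rate. The entropy integral may also overestimate its size, as it can for Gaussian processes. We make no claim of optimality for the numerical constants $5$, $7$ and $10$, or for the dependence on $L$ in the second term of (3.4).

The proof of Lemma 2.2 uses the fact that $N$ is a positive measure, so that enlarging an integrand can only enlarge its integral against $N$. It does not, as it stands, cover martingales with a continuous part.

## APPENDIX

**PROOF OF LEMMA 2.2.** We may assume that every $U_\delta$ is nonempty.

*Step 1: the scales.* For $j\ge0$, let
$$r_j=\min\{\delta\ge\eta:H(\delta)\le2^{-j}H(\eta)\},\qquad\min\emptyset=\infty.$$
Let $K$ be the first $j$ for which $r_{j+1}=\infty$ or $2^{-j}H(\eta)<\log2$. For $0\le k\le K$, put
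$$V_k=U_{r_{K-k}},\qquad H_k=\sum_{i\le k}\log|V_i|.$$
Thus $V_K=U_\eta$. Set $\delta_{-1}=\infty$, $\delta_k=r_{K-k}$ for $0\le k<K$, and $\delta_K=0$. Define $H^*(\delta)=H_k$ for $\delta_k\le\delta<\delta_{k-1}$. We claim that
$$H^*(\delta)\le4H(\delta\vee\eta).\tag{A.1}$$

Let $\delta_k\le\delta<\delta_{k-1}$ and $j=K-k$. Then $H_k\le2^{1-j}H(\eta)$. If $\delta<r_{j+1}$, then $H(\delta\vee\eta)\ge2^{-j-1}H(\eta)$, and (A.1) follows. The only other possibility is that $k=0$ and $r_{K+1}<\infty$. In that case $|V_0|<2$, so $H_0=0$.

Now put
$$\lambda_k=1\vee\frac{\sqrt{H_k}}{2\delta_{k-1}},\qquad p_k=\frac1{\lambda_k}-\frac1{\lambda_{k+1}},\qquad0\le k\le K,$$
with $\lambda_{K+1}=\infty$. Then $1=\lambda_0\le\dots\le\lambda_K$. So the $p_k$ are nonnegative, they sum to $1$, and $\sum_{k\ge i}p_k=1/\lambda_i$.

*Step 2: a numerical inequality.* Given numbers $u_0\ge\dots\ge u_K\ge0$, define
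$$v_0=u_0,\qquad v_k=v_{k-1}(u_k/u_{k-1})^{\lambda_k},\tag{A.2}$$
with $v_k=0$ if $u_k=0$. Then $0\le v_k\le u_k$. If $u_K>0$, summation by parts gives
$$\sum_{k=0}^Kp_k\log v_k=\log u_K.\tag{A.3}$$
We claim that, in all cases,
$$\sum_{k=0}^Kp_kv_k\le u_K+2\sum_{k=1}^K(\lambda_k-\lambda_{k-1})\big(\sqrt{u_{k-1}}-\sqrt{u_K}\big)^2.\tag{A.4}$$

By continuity we may assume $u_K>0$. Let
$$Q(y)=\prod_{k=1}^K\big(1\wedge(y/u_{k-1})\big)^{\lambda_k-\lambda_{k-1}}.$$
On $[u_k,u_{k-1}]$, the function $yQ(y)$ is a constant multiple of $y^{\lambda_k}$. Since $Q(u_0)=1$, it follows that $u_kQ(u_k)=v_k$ and
$$\frac{v_{k-1}-v_k}{\lambda_k}=\int_{u_k}^{u_{k-1}}Q(y)\,dy.$$
Therefore
$$\sum_{k=0}^Kp_kv_k=v_0-\sum_{k=1}^K\frac{v_{k-1}-v_k}{\lambda_k}=u_K+\int_{u_K}^{u_0}(1-Q(y))\,dy .$$
Moreover,
$$1-Q(y)\le-\log Q(y)\le2\sum_{k=1}^K(\lambda_k-\lambda_{k-1})\big(\sqrt{u_{k-1}/y}-1\big)_+ .$$
Since $\int_{u_K}^u(\sqrt{u/y}-1)\,dy=(\sqrt u-\sqrt{u_K})^2$, this proves (A.4).

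*Step 3: the mixture.* For $(\tilde u_0,\dots,\tilde u_K)\in V_0\times\dots\times V_K$, put $u_k=\min_{i\le k}\tilde u_i$, and define $v_k$ pointwise by (A.2). Then $v_k$ is predictable and depends only on $(\tilde u_0,\dots,\tilde u_k)$. Let $S^{(k)}$ be the average of $\Lambda(v_k)$ over the $e^{H_k}$ choices of this initial segment, and put
$$S=\sum_{k=0}^Kp_kS^{(k)}.$$

Fix $\omega\in B$, $f\in\mathscr F(\omega)$ and $t\le T$ with $\Lambda_t(f)>0$. For each $k$, choose the bracket $\tilde u_k\in V_k$ that the hypothesis provides for $f$. Then $f\le u_K\le\dots\le u_0$, and
$$\int_0^t(u_K-f)\,dA\le\rho,\qquad\|\sqrt{u_{k-1}}-\sqrt{u_K}\|\le\delta_{k-1}\quad(1\le k\le K).$$
Each $v_k$ is positive at the points of $N$ up to time $t$, and $\int_0^tv_k\,dA<\infty$. Integrating (A.3) against $N$ and (A.4) against $A$ gives
$$\log\Lambda_t(f)\le\sum_{k=0}^Kp_k\log\Lambda_t(v_k)+\rho+4\sum_{k=1}^K(\lambda_k-\lambda_{k-1})\delta_{k-1}^2 .$$
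We have $\Lambda_t(v_k)\le e^{H_k}S_t^{(k)}$. By concavity of the logarithm,
$$\log\Lambda_t(f)\le\log S_t+\rho+\mathrm I+\mathrm{II},\tag{A.5}$$
where
$$\mathrm I=\sum_{k=0}^Kp_kH_k,\qquad\mathrm{II}=4\sum_{k=1}^K(\lambda_k-\lambda_{k-1})\delta_{k-1}^2 .$$

*Step 4: the two sums.* Let $\alpha$ be the area of the region $\{(\delta,y):0<2\delta<y<\sqrt{H^*(\delta)}\}$, and put $H_{-1}=0$. At a height $y\in(\sqrt{H_{k-1}},\sqrt{H_k})$, the horizontal section of this region has length $(y/2)\wedge\delta_{k-1}$. For such $y$, we have $y/\lambda_k\le y\wedge2\delta_{k-1}$. Hence
$$\mathrm I=\sum_{k=0}^K\frac{H_k-H_{k-1}}{\lambda_k}=\sum_{k=0}^K\int_{\sqrt{H_{k-1}}}^{\sqrt{H_k}}\frac{2y}{\lambda_k}\,dy\le4\alpha .$$
For the second sum, we use vertical sections. Summation by parts gives
$$\mathrm{II}=\sum_{k=1}^K\int_{\delta_k}^{\delta_{k-1}}8\delta(\lambda_k-1)\,d\delta\le4\sum_{k=1}^K\int_{\delta_k}^{\delta_{k-1}}\big(\sqrt{H_k}-2\delta\big)_+\,d\delta\le4\alpha .$$
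By (A.1), $\alpha\le2\int_0^\infty(\sqrt{H(\delta\vee\eta)}-\delta)_+\,d\delta$. So (A.5) yields $\Lambda_t(f)\le e^RS_t$ on $B$, for all $t\le T$ and $f\in\mathscr F$. Lemma 2.1 now gives (2.1). □

**PROOF OF THEOREM 3.1.** Let $\lambda\le2$ attain the supremum that defines $I_L(\varepsilon)$. It has the sign of $\varepsilon$.

*Step 1: the cumulant.* We show that
$$\psi(\lambda y)\le\tfrac12\Gamma(\lambda)(e^y-1)^2,\qquad y\ge-L.\tag{A.6}$$
Put $F(z)=\psi(\lambda\log z)$. Then $F(1)=F'(1)=0$, and
$$F''(z)=z^{-2}\big[\lambda^2+\lambda(\lambda-1)(z^\lambda-1)\big],\qquad F'''(z)=\lambda z^{-3}\big[(\lambda-1)(\lambda-2)z^\lambda-2\big].$$
For $z\le1$, the bracket in $F'''$ is negative if $0<\lambda\le2$ and positive if $\lambda<0$. So $F''$ decreases on $(0,1]$. For $z\ge1$, the bracket in $F''$ is at most $\lambda^2$ if $\lambda\le1$, and at most $\lambda^2z^2$ if $1<\lambda\le2$. So $F''\le F''(1)$ on $[1,\infty)$. It follows that
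$$\frac{F(z)}{(z-1)^2}=\int_0^1(1-t)F''(1+t(z-1))\,dt$$
is largest over $[e^{-L},\infty)$ at $z=e^{-L}$. This is (A.6).

On the event in (3.4), we therefore have, for some $t$ and some $e^g\in\mathscr Z_b$,
$$\log\Lambda_t(e^{\lambda g})=\lambda M_t(g)-\int_0^t\psi(\lambda g)\,dA\ge b^2\big(\lambda\varepsilon-\Gamma(\lambda)\big)=b^2I_L(\varepsilon).\tag{A.7}$$

*Step 2: the hypotheses of Lemma 3.3.* Take $D=[e^{-L},\infty)$, $\Psi(z)=z^\lambda$ and
$$\kappa=\tfrac14e^L\big(|\varepsilon|\vee|\varepsilon|^{3/2}\big).$$

Suppose first that $\varepsilon>0$. The function $\Gamma'$ is concave, with $\Gamma'(0)=0$ and $\Gamma'(2)=2L\coth(L/2)\ge4$. Hence $2\lambda\le\Gamma'(\lambda)\le\varepsilon$. The Lipschitz constant of $\sqrt\Psi$ is thus at most $\lambda e^L/2\le\kappa$.

If $\varepsilon\le2$, then $\lambda\le1$ and $\Psi$ is $2\kappa$-Lipschitz, so (3.5) holds. If $\varepsilon>2$, we use $\Psi'(z)\le2\kappa(1\vee z)$. For $z\in\mathscr Z_b$ and $\|u-z\|\le b$, this gives
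$$\int_0^T|\Psi(u)-\Psi(z)|\,dA\le2\kappa\int_0^T\big(1+|z-1|+|u-z|\big)|u-z|\,dA\le2\kappa\big(\sqrt2\,\sigma_T+4b\big)\|u-z\| .$$
Since $b\le\sigma_T$ in this case, (3.5) holds again.

Suppose next that $\varepsilon<0$. Then $e^{|\lambda|L}=1+|w|$, and $|w|\le|\varepsilon|(L\wedge1)/2$. The inequality $\log(1+y)\le y/\sqrt{1+y}$ for $y\ge0$ gives
$$|\lambda|\sqrt{1+|w|}\le|\varepsilon|/2.$$
The Lipschitz constants of $\sqrt\Psi$ and $\Psi$ on $D$ are therefore
$$\tfrac12|\lambda|e^L\sqrt{1+|w|}\le\kappa\qquad\text{and}\qquad|\lambda|e^L(1+|w|)\le\tfrac12|\varepsilon|e^L\sqrt{1+|\varepsilon|/2}\le3\kappa .$$
So the hypotheses of Lemma 3.3 hold for both signs of $\varepsilon$.

*Step 3: conclusion.* By (A.7) and Lemma 3.3, the probability in (3.4) is at most
$$\exp\big[-b^2I_L(\varepsilon)+16\kappa\phi(b)+8\phi(b)^2/b^2\big].$$
The right-hand side of (3.4) equals $\exp[-b^2I_L(\varepsilon)+20\kappa\phi(b)]$. If $\phi(b)\le|\varepsilon|b^2/10$, then $8\phi(b)^2/b^2\le4\kappa\phi(b)$, and (3.4) follows. Otherwise, since $|\lambda|\le|\varepsilon|/2$,
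$$20\kappa\phi(b)\ge\varepsilon^2b^2/2\ge\lambda\varepsilon b^2\ge b^2I_L(\varepsilon),$$
and (3.4) holds because its right-hand side is at least $1$. □
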